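\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}

\begin{document}

\title{Pairwise Convergence to Improbable Preferences in Bayesian Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agents who learn from one another can settle on a preference that neither found plausible at the start. A single Bayesian agent learning from its own behavior does so with exactly its prior probability. Much less is known about a pair. In this paper, we study this probability in the continuous-time Gaussian interaction model of Kemp, Hongler and Gallay, allowing non-Gaussian priors. For a common log-concave prior with curvature bounded above and away from zero, we show that the density of the consensus lies between two explicit multiples of the squared prior density. This square law fails for discrete choices. With two options, one of which has prior probability $p$ for both agents, the pair adopts that option with probability of exact order $p^{\gamma}(\log 1/p)^{-3/2}$ as $p\to0$, where $\gamma=1/\sqrt2+\sqrt{\sqrt2-1}\approx1.3507$. On this event the agents split into a leader and a follower, and the follower first becomes more skeptical. Finally, for every $\delta>0$ we construct five options in three dimensions such that one of them, given a sufficiently small common prior probability $p$, is adopted with probability at least $p^\delta$. Mutual learning can therefore suppress an improbable preference or greatly amplify it, depending on the alternatives.
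\end{abstract}

\maketitle

\section{Introduction}

Much of what an agent believes is inferred from the behavior of others, who are drawing inferences in turn. Without an outside signal, chance fluctuations in behavior are read as evidence and become permanent. One measure of the reliability of such a process is how often it ends at a belief that all participants initially considered very unlikely.

For a single agent the answer is classical. If a Bayesian agent repeatedly samples from its own predictive distribution and updates on the result, its limiting belief is distributed according to its prior \cite{doob}. This fact underlies martingale posteriors \cite{fong} and, for Gaussian observations, stochastic localization \cite{eldan,elalaoui}. An option of prior probability $p$ is adopted with probability $p$.

Kemp, Hongler and Gallay \cite{kemp} studied two agents who instead update on each other's Gaussian behavior. With conjugate priors the dynamics are linear, and the preferences converge to a common Gaussian value. For identical priors, their variance formula amounts to saying that this value has density proportional to the \emph{square} of the prior density. Related schemes were considered by DeBrota and Love \cite{debrota} and by Deshpande, Mossel and Sohn \cite{dms}, who proved agreement in a Beta--Bernoulli version that belongs to the family of interacting P\'olya urns \cite{daipra}. Rare events have been analyzed in neighboring models, including prolonged joint mistakes by rational agents with private signals \cite{harel}, recovery from a deficit in an urn with feedback \cite{oliveira}, and sequential escapes of coupled bistable units \cite{ashwin}. To our knowledge, it has not been asked whether the square law is a property of the pair or of the Gaussian prior.

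In this paper, we show that it depends on the prior. We first extend the square law, as a two-sided bound on densities, to log-concave priors with curvature bounded above and away from zero. We then determine up to constant factors the probability of adopting the less likely of two options. Its exponent is an irrational number between one and two, and the conditioned dynamics break the symmetry between the agents. Last, we show that with five options in three dimensions the exponent can be arbitrarily close to zero, so that a pair is far more likely than a single agent to adopt an improbable option. Proofs are given in the appendices.

\section{Preference Dynamics with General Priors}

Consider agents $A$ and $B$ with priors $\nu_A,\nu_B$ on $\mathbb R^d$. Each treats the other's behavior as a fixed unknown preference $\theta$ plus unit white noise. Let $U_t$ be the cumulative behavior observed by $A$, and $V_t$ that observed by $B$. The posterior of $A$ is
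\begin{equation}
\mu^A_t(d\theta)=\ell^A_t(\theta)\,\nu_A(d\theta),\qquad
\ell^A_t(\theta)=\frac{e^{\theta\cdot U_t-t|\theta|^2/2}}{\int e^{\eta\cdot U_t-t|\eta|^2/2}\,\nu_A(d\eta)},
\end{equation}
and $\mu_t^B,\ell_t^B$ are defined in the same way from $V_t$ and $\nu_B$. The preferences $X_t$ and $Y_t$ are the means of $\mu^A_t$ and $\mu^B_t$. Each agent behaves according to its current preference, so
\begin{equation}\label{model}
dU_t=Y_t\,dt+dW_{1,t},\qquad dV_t=X_t\,dt+dW_{2,t},\qquad U_0=V_0=0,
\end{equation}
with independent standard Brownian motions $W_1,W_2$. For all priors used below the drift is globally Lipschitz, and Eqn.~(\ref{model}) has a unique strong solution.

If $\nu_A=\mathcal N(x_0,1/\alpha)$, then $X_t=(\alpha x_0+U_t)/(t+\alpha)$ and
\[
dX_t=\frac{(Y_t-X_t)\,dt+dW_{1,t}}{t+\alpha}.
\]
This is the equation of Ref.~\cite{kemp} with learning time $\alpha$ and unit noise. When both agents have this prior, $(X_t+Y_t)/2$ has no drift, and its limit is $\mathcal N(x_0,1/(2\alpha))$.

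Write $\Delta_t=X_t-Y_t$. For general priors, It\^o's formula gives $d\ell^A/\ell^A=(\theta-X)\cdot(dW_1-\Delta\,dt)$ and $d\ell^B/\ell^B=(\theta-Y)\cdot(dW_2+\Delta\,dt)$. In the product, the dependence of the drift on $\theta$ cancels:
\begin{equation}\label{product}
\frac{d(\ell^A\ell^B)}{\ell^A\ell^B}=|\Delta|^2dt+(\theta-X)\cdot dW_1+(\theta-Y)\cdot dW_2 .
\end{equation}
Disagreement thus raises the expected joint weight of every option. For finitely supported priors, let $\mathcal C_\theta$ be the event that both $\mu^A_t(\{\theta\})$ and $\mu^B_t(\{\theta\})$ tend to one. We then say that the pair \emph{adopts} $\theta$. Eqn.~(\ref{product}) gives a general lower bound (APP~\ref{appA}).

\begin{lemma}\label{finish}
Suppose that both priors have finite support and give $\theta$ positive mass. For every stopping time $T$, on $\{T<\infty\}$,
\[
\PP(\mathcal C_\theta\mid\mathcal F_T)\ge\mu^A_T(\{\theta\})\,\mu^B_T(\{\theta\}).
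\]
\end{lemma}

In particular, an option of common prior probability $p$ is adopted with probability at least $p^2$. The question is how much disagreement adds to this. We write $F\lesssim G$ if $F\le KG$ for a constant $K$, and $F\asymp G$ if the inequality holds in both directions.

\subsection{Log-Concave Priors}

For log-concave priors with bounded curvature, the square law survives up to a constant factor.

\begin{theorem}\label{square}
Let both agents have the prior density $f=e^{-G}$ on $\mathbb R^d$, where $G$ is $C^2$ and $\alpha I\le\nabla^2G\le\beta I$ for some $0<\alpha\le\beta$. Then $X_t$ and $Y_t$ converge almost surely to a common limit $\Theta$. Its law has a density $\rho$ which satisfies, almost everywhere,
\begin{equation}
\Big(\frac{4\pi}{\beta}\Big)^{d/2}f(\theta)^2\le\rho(\theta)\le\Big(\frac{4\pi}{\alpha}\Big)^{d/2}f(\theta)^2 .
\end{equation}
\end{theorem}

Both bounds are equalities in the Gaussian case $\alpha=\beta$. In general they differ by the factor $(\beta/\alpha)^{d/2}$, however far $\theta$ lies in the tail. The proof (APP~\ref{appA}) offsets the drift in Eqn.~(\ref{product}) by a Gaussian function of $U_t-V_t$. This is possible because, under such a prior, a small difference in evidence produces only a small difference in preference.

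\subsection{Two Options}

Now let both priors be supported on two points $\theta_0\ne\theta_1$. Near even odds, a small change in evidence can carry an agent from one option to the other. Let $x_t,y_t$ be the log-odds that $A$ and $B$ assign to $\theta_1$, and put $\Lambda(x)=1/(1+e^{-x})$. After multiplying time by $|\theta_1-\theta_0|^2$, Eqn.~(\ref{model}) becomes
\begin{equation}\label{odds}
dx_t=\big(\Lambda(y_t)-\tfrac12\big)dt+dB_{1,t},\qquad
dy_t=\big(\Lambda(x_t)-\tfrac12\big)dt+dB_{2,t},
\end{equation}
with independent standard Brownian motions $B_1,B_2$. The distance between the options therefore has no effect on the outcome. Define
\begin{equation}
b=\frac{\sqrt2-1}{2}\approx0.2071,\qquad \kappa=\sqrt{2b},\qquad a=\frac12+\kappa\approx1.1436 .
\end{equation}

\begin{theorem}\label{binary}
Suppose that both priors are supported on $\{\theta_0,\theta_1\}$ and give $\theta_1$ probabilities $p$ and $q$, where $0<q\le p\le1/10$. Then, with absolute constants,
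\begin{equation}
\PP(\mathcal C_{\theta_1})\asymp p^{a}\,q^{b}\,(\log 1/q)^{-3/2}.
\end{equation}
For $p=q$ the power of $p$ is $\gamma=a+b=1/\sqrt2+\sqrt{\sqrt2-1}\approx1.3507$.
\end{theorem}

The prior of the more skeptical agent enters with a power of only about one fifth. The proof (APP~\ref{appB}) is guided by a path with two stages. First, noise carries one agent to even odds while the other continues to favor $\theta_0$. Second, the converted agent is held on the side of $\theta_1$, against the evidence, until the other has followed. The exponents solve
\[
(a^2-a)+(b^2-b)=0,\qquad b^2+b=\tfrac14 .
\]
The first relation makes $e^{ax+by}$ harmonic for the drift $(-\frac12,-\frac12)$ of the first stage. The second makes $e^{x/2+by}$ harmonic for the drift $(-\frac12,\frac12)$ of the second stage. The logarithmic factor comes from a long Brownian excursion of the converted agent. Such factors are known from bridge paths in queueing networks \cite{foley}, and asymmetric optimal paths in symmetric systems are known from escape problems \cite{maier}.

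\subsubsection{Leader and follower}

The separation of roles occurs even when the priors are identical.

\begin{corollary}\label{leader}
In Theorem~\ref{binary}, take $p=q\to0$ and put $L=\log\frac{1-p}{p}$. Let $T$ be the first time at which $\max(x_t,y_t)=-\log L$. Conditionally on $\mathcal C_{\theta_1}$,
\[
\frac{\min(x_T,y_T)}{L}\longrightarrow-\Big(1+\frac{1-2b}{2\kappa}\Big)\approx-1.455\qquad\text{in probability.}
\]
\end{corollary}

When the leader has made up almost all of its initial deficit, the follower gives the eventual consensus a probability of about $p^{1.455}$, far below its prior.

\subsection{A Compromise among Four Options}

With two options and a common prior, the pair is still more conservative than a single agent. This can be reversed. Fix $\varepsilon>0$ and consider the tetrahedron in $\mathbb R^3$ with vertices
\begin{equation}\label{tetra}
(\pm1,0,\varepsilon),\qquad(0,\pm1,-\varepsilon).
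\end{equation}
Its center, the origin, is a compromise among these four options.

\begin{theorem}\label{amplify}
Let the common prior give mass $p$ to the origin and $(1-p)/4$ to each point in Eqn.~(\ref{tetra}). For fixed $\varepsilon>0$ and $p\to0$,
\begin{equation}
\PP(\mathcal C_0)\ge p^{\,2\varepsilon^2/(1+\varepsilon^2)+o(1)} .
\end{equation}
\end{theorem}

For the regular tetrahedron, $\varepsilon=1/\sqrt2$, the bound is $p^{2/3+o(1)}$. Flattening the tetrahedron makes the exponent as small as we wish.

The proof (APP~\ref{appC}) follows a deadlock in which $A$ alternates between the two upper vertices and $B$ between the two lower ones. The two edges are orthogonal, so neither agent's behavior helps the other to decide. Only a small persistent fluctuation in the third coordinate is needed to keep the agents on different edges. Meanwhile each sees behavior that averages to nearly zero, and reads it as evidence for the compromise.

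\section{Discussion}

In this paper, we asked how often two Bayesian agents who learn from each other adopt a preference that both found improbable. The square law of the Gaussian model holds, up to explicit constants, for common log-concave priors with curvature bounded above and away from zero. For two options the exponent falls from $2$ to $1.3507\ldots$, and for suitable sets of five options it is arbitrarily small. In both discrete examples the gain over $p^2$ comes from a long period of disagreement, as Eqn.~(\ref{product}) suggests. The Gaussian model therefore cannot be used to bound the risk of an unlikely consensus for discrete choices.

Several questions remain. Theorem~\ref{amplify} is a lower bound on the probability, and we have not shown that its exponent is exact. We also do not know whether a fixed finite set of options in one or two dimensions can give an exponent below one. All of our results concern continuous time and a known noise level. For larger networks, it would be useful to know in which order agents convert and how the exponent grows with their number.

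\appendix

\section{The product of the posteriors}\label{appA}

\subsection{Proof of Lemma~\ref{finish}}

By Eqn.~(\ref{product}), $P_t=\mu^A_t(\{\theta\})\mu^B_t(\{\theta\})$ is a positive submartingale bounded by one. It converges almost surely, and its total quadratic variation
\[
\int_0^\infty P_t^2\big(|\theta-X_t|^2+|\theta-Y_t|^2\big)dt
\]
is finite. On $\{P_\infty>0\}$ we have $\inf_tP_t>0$, so $X_t-\theta$ and $Y_t-\theta$ are square integrable in time. Eqn.~(\ref{model}) then gives $U_t/t\to\theta$ and $V_t/t\to\theta$. For either agent, the log-odds of any other option $\eta$ against $\theta$ are thus $-t|\eta-\theta|^2/2+o(t)$. Hence $P_\infty\le\mathbf 1_{\mathcal C_\theta}$, and optional stopping proves the lemma.

\subsection{Proof of Theorem~\ref{square}: convergence}

Let $m(u,t)$ be the posterior mean given the record $u$ at time $t$. Its derivative in $u$ is the posterior covariance. A density $e^{-F}$ with $\lambda_1I\le\nabla^2F\le\lambda_2I$ has covariance between $I/\lambda_2$ and $I/\lambda_1$, by the Cram\'er--Rao and Brascamp--Lieb \cite{bl} inequalities. Therefore
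\begin{equation}\label{cov}
\frac{I}{t+\beta}\le\nabla_um(u,t)\le\frac{I}{t+\alpha}.
\end{equation}

In this subsection put $\tau=t+\alpha$. Integration by parts shows that $\tau\,m(0,t)$ is the mean of $\alpha\theta-\nabla G(\theta)$ under the density proportional to $fe^{-t|\theta|^2/2}$. This is bounded uniformly in $t$, since $\nabla G$ grows at most linearly and the tilt decreases the mean of $|\theta|$. Together with Eqn.~(\ref{cov}), this gives
\[
|m(u,t)-u/\tau|\lesssim(1+|u|/\tau)/\tau .
\]
Set $s=(U+V)/\tau$, $r=(U-V)/\tau$ and $z=1+|s|+|r|$. Then
\[
ds=O(z/\tau^2)\,dt+\tau^{-1}d(W_1+W_2),\qquad d(\tau^2r)=O(z)\,dt+\tau\,d(W_1-W_2).
\]
The integrals $\int\tau^{-1}dW_i$ converge almost surely, and $\tau^{-2}\int_0^t\tau\,dW_i\to0$ by Kronecker's lemma. Consequently $z_t\le K(\omega)+K\int_0^tz_u(u+\alpha)^{-2}du$, and $z$ is bounded by Gronwall's inequality. It follows that $s$ converges and $r\to0$. Hence $U_t/t$, $V_t/t$, $X_t$ and $Y_t$ have a common limit $\Theta$.

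\subsection{Proof of Theorem~\ref{square}: the density}

Now fix $\lambda\in\{\alpha,\beta\}$, put $\tau=t+\lambda$ and $D=U-V$, and define
\[
M_t(\theta)=(4\pi/\tau)^{d/2}\,e^{|D_t|^2/4\tau}\,\ell^A_t(\theta)\,\ell^B_t(\theta).
\]
Since $dD=-\Delta\,dt+d(W_1-W_2)$, Eqn.~(\ref{product}) and It\^o's formula give
\[
\frac{dM}{M}=\Delta\cdot\Big(\Delta-\frac D\tau\Big)dt+\Big(\theta-X+\frac D{2\tau}\Big)\cdot dW_1+\Big(\theta-Y-\frac D{2\tau}\Big)\cdot dW_2 .
\]
We have $\Delta=CD$, where $C$ is the average of $\nabla_um$ along the segment from $V$ to $U$. The drift is therefore $D\cdot C(C-I/\tau)D$. By Eqn.~(\ref{cov}), it is nonpositive for $\lambda=\alpha$ and nonnegative for $\lambda=\beta$. On bounded time intervals the noise coefficients grow at most linearly in the running maximum of $|W_1|+|W_2|$. Their stochastic exponential thus has mean one, by Bene\v s's criterion \cite[Cor.~3.5.16]{ks}. We conclude that
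\begin{equation}\label{means}
\E M_t(\theta)\le(4\pi/\alpha)^{d/2}\quad(\lambda=\alpha),\qquad
\E M_t(\theta)\ge(4\pi/\beta)^{d/2}\quad(\lambda=\beta).
\end{equation}

Let $g\ge0$ be continuous with compact support, and let $N_t=\int gf^2M_t\,d\theta$. Put $h(\theta)=f(\theta)e^{\lambda|\theta|^2/2}$ and $h_t(u)=\E h(u+\xi/\sqrt\tau)$, with $\xi$ standard normal. Completing the square gives
\begin{equation}\label{Nt}
N_t=\frac{(\tau/\pi)^{d/2}\int g(\theta)h(\theta)^2e^{-\tau|\theta-\bar u|^2}d\theta}{h_t(U_t/\tau)\,h_t(V_t/\tau)},\qquad \bar u=\frac{U_t+V_t}{2\tau}.
\end{equation}
The function $h$ is positive and continuous, and $\log h$ grows at most quadratically. So $h_t\to h$ locally uniformly, and $N_t\to g(\Theta)$ almost surely.

For $\lambda=\alpha$, Fatou's lemma and Eqn.~(\ref{means}) give $\E g(\Theta)\le(4\pi/\alpha)^{d/2}\int gf^2$.

For $\lambda=\beta$, the function $h$ is log-convex. By Jensen's inequality the denominator in Eqn.~(\ref{Nt}) is at least $h(\bar u)^2\gtrsim e^{-K|\bar u|}$ for some $K$. The numerator is $\lesssim e^{-K|\bar u|}$ uniformly in $t$, because $g$ has compact support and $\tau\ge\beta$. Thus $N_t$ is bounded by a deterministic constant. Bounded convergence and Eqn.~(\ref{means}) give $\E g(\Theta)\ge(4\pi/\beta)^{d/2}\int gf^2$. Since $g$ is arbitrary, the theorem follows.

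\section{The two-option process}\label{appB}

We may assume that Eqn.~(\ref{odds}) starts at $(-L_1,-L_2)$, where $2<L_1\le L_2$, $e^{-L_1}\asymp p$ and $e^{-L_2}\asymp q$. The event $\mathcal C=\mathcal C_{\theta_1}$ is $\{x_t\to\infty,\ y_t\to\infty\}$. We must show that
\begin{equation}\label{goal}
\PP(\mathcal C)\asymp e^{-aL_1-bL_2}L_2^{-3/2}.
\end{equation}

\subsection{One-way dynamics and a change of measure}

Let $\mathcal L$ be the generator of Eqn.~(\ref{odds}), and let $\mathcal L_0=\mathcal L-\Lambda(y)\partial_x$. In the \emph{one-way process} generated by $\mathcal L_0$, the first coordinate is a Brownian motion with drift $-1/2$.

Because $\Lambda$ is integrable at $-\infty$, the equation
\[
\varphi''=2b\,(1-\Lambda)\,\varphi
\]
has a solution with $\varphi\sim e^{\kappa x}$ and $\varphi'\sim\kappa e^{\kappa x}$ as $x\to-\infty$. This solution is positive, increasing and convex. Because $x(1-\Lambda(x))$ is integrable at $+\infty$, we have $\varphi\asymp1+x$ for $x\ge0$, and $\varphi'$ is bounded. The function $\psi=\varphi'/\varphi$ is therefore positive and bounded, and it is bounded away from zero on $x\le-2$.

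Put $H(x,y)=e^{x/2+by}\varphi(x)$, so that $H\asymp e^{ax+by}$ for $x\le0$. Then
\[
\frac{\mathcal L_0H}{H}=b(1-\Lambda(x))-\frac18+\frac{b^2}2+b\Big(\Lambda(x)-\frac12\Big)=\frac{b^2+b}{2}-\frac18=0 .
\]
Let $\QQ$ be the Doob transform of the one-way process by $H$. Its generator is
\[
\mathcal Q=\tfrac12(\partial_{xx}+\partial_{yy})+\psi(x)\partial_x+\big(\Lambda(x)+b-\tfrac12\big)\partial_y .
\]
With $T_0$ the hitting time of $\{y=0\}$ and $\mathcal B=[-2,-1]\times[0,1]$, define
\begin{align*}
w(x,y)&=e^{-x_+/8+3y/4},\\
k(x,y)&=\E^\QQ_{x,y}\int_0^{T_0}w(x_t,y_t)\,dt\qquad(y<0),\\
j(x,y)&=\E^\QQ_{x,y}\int_0^\infty\mathbf 1_{\mathcal B}(x_t,y_t)\,dt .
\end{align*}
We will use $j$ for the lower bound in Eqn.~(\ref{goal}) and $k$ for the upper bound.

\subsection{A Brownian estimate}

Estimates of the following kind are familiar from the theory of Brownian motion with exponential weights \cite{rvy}. We include a proof.

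\begin{lemma}\label{brown}
Let $Z$ be a standard Brownian motion started at $-2$, and let $A_t=\int_0^t(1-\Lambda(Z_s))ds$. Fix $\lambda>0$. For $t\ge1$, the density of the measure $\E[e^{-\lambda A_t};Z_t\in dx]$ is $\lesssim(1+|x|)t^{-3/2}$ for all $x$, and is $\gtrsim t^{-3/2}$ for $x\in[-2,-1]$.
\end{lemma}

\noindent\emph{Proof.} Let $r=|x+2|$, and let $\eta_r(u)=r(2\pi u^3)^{-1/2}e^{-r^2/2u}$ be the first-passage density. The last visit $s$ to $-2$ before $t$ and the endpoint $x$ have joint density $(2\pi s)^{-1/2}\eta_r(t-s)$. Given these, the path on $[0,s]$ is a Brownian bridge, whose time below $-2$ is uniform on $[0,s]$ by L\'evy's theorem. Since $1-\Lambda\ge1/2$ below $-2$, the density in question is at most
\[
\int_0^ts^{-1/2}\min\Big(1,\frac2{\lambda s}\Big)\eta_r(t-s)\,ds .
\]
On $s\le t/2$, use $\eta_r(t-s)\lesssim rt^{-3/2}$. On $s>t/2$, use $\int\eta_r\le1$. This proves the upper bound.

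For the lower bound, keep only paths that stay above $-3$, and measure position by the distance $r$ from $-3$. The killed heat kernel satisfies $p_t(r,r')\lesssim rr't^{-3/2}$ and $\int_0^\infty p_t(r,r')dt=2\min(r,r')$. Also $p_t(1,r')\gtrsim t^{-3/2}$ for $r'\in[1,2]$ and $t\ge1$. The conditional mean of $A_t$, given survival and such an endpoint $r'$, is at most
\[
\frac1{p_t(1,r')}\int_0^t\!\!\int_0^\infty p_s(1,r)\,e^{3-r}\,p_{t-s}(r,r')\,dr\,ds\lesssim\int_0^\infty re^{-r}dr .
\]
Here we split at $s=t/2$, bound the kernel with the longer time pointwise, and integrate the other over time. Jensen's inequality finishes the proof.\hfill$\square$

\subsection{Occupation times}

Start $\QQ$ at $(-2,-R)$ with $R\ge0$. By Girsanov's theorem, the path of $x$ up to time $t$ has density $e^{-bA_t}\varphi(Z_t)/\varphi(-2)$ relative to $Z$. Given this path, $y_t$ is normal with mean $-R+vt-A_t$ and variance $t$, where $v=b+\frac12$.

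Put $z=y+R-vt$. Since $b/(1+b)>1/6$, we have
\[
z^2/6-bA_t^2\le(z+A_t)^2\le2z^2+2A_t^2 .
\]
Using $A_t^2\le tA_t$, the conditional density of $y_t$ lies between constant multiples of $t^{-1/2}e^{-z^2/t-A_t}$ and $t^{-1/2}e^{-z^2/12t+bA_t/2}$. Apply Lemma~\ref{brown} with $\lambda=b/2$ and with $\lambda=b+1$. For $t\ge1$, the joint density $g_t$ of $(x_t,y_t)$ then satisfies
\[
g_t(x,y)\lesssim\varphi(x)(1+|x|)\,t^{-2}e^{-z^2/12t},\qquad
g_t(x,y)\gtrsim t^{-2}e^{-z^2/t}\quad\text{for }x\in[-2,-1].
\]
For fixed $K>0$, the integral $\int_1^\infty t^{-2}e^{-(r-vt)^2/Kt}dt$ is bounded over all real $r$ and is $\asymp(1+r)^{-3/2}$ for $r\ge0$. The function $e^{-x_+/8}\varphi(x)(1+|x|)$ is integrable. Times $t\le1$ contribute $O(e^{-3R/4})$ to $k$, since the drift is bounded. Integration therefore gives
\begin{equation}\label{green0}
k(-2,-R)\lesssim(1+R)^{-3/2},\qquad j(-2,-R)\gtrsim(1+R)^{-3/2}.
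\end{equation}

Next start at $(-L',-L)$ with $L',L>2$, and let $\zeta$ be the hitting time of $\{x=-2\}$. The lower bound on $\psi$ gives $\E^\QQ\zeta\lesssim L'$. For $x\le-2$,
\[
\mathcal Qe^{y/4}\le\tfrac14\big(\tfrac18+\Lambda(-2)+b-\tfrac12\big)e^{y/4}\le-\tfrac1{100}e^{y/4},
\]
and so
\begin{equation}\label{stage1}
\E^\QQ e^{y_\zeta/4}+\frac1{100}\E^\QQ\int_0^\zeta e^{y_t/4}dt\le e^{-L/4}.
\end{equation}
In particular $\QQ(y_\zeta>-L/2)\le e^{-L/8}$. Also $w\le e^{y/4}$ for $y<0$. The strong Markov property and Eqn.~(\ref{green0}) now give
\begin{equation}\label{kbound}
k(-L',-L)\lesssim L^{-3/2}\qquad(L',L>2).
\end{equation}
If $L'\le L$, then $\E^\QQ|y_\zeta|\lesssim L$, while $\QQ(y_\zeta>0)\le e^{-1/2}$ by Eqn.~(\ref{stage1}). Thus $y_\zeta\in[-KL,0]$ with probability at least $1/4$, for a large absolute constant $K$. Hence
\begin{equation}\label{jbound}
j(-L',-L)\gtrsim L^{-3/2}\qquad(2<L'\le L).
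\end{equation}

\subsection{The lower bound}

Let $(\tilde x,\tilde y)$ be the one-way process started at $(-L_1,-L_2)$. Undoing the Doob transform and using Eqn.~(\ref{jbound}), its expected time in $\mathcal B$ is
\[
\asymp H(-L_1,-L_2)\,j(-L_1,-L_2)\gtrsim e^{-aL_1-bL_2}L_2^{-3/2}.
\]
From any starting point, a Brownian motion with drift $-1/2$ spends expected time at most $2$ in a unit interval. So the probability that the one-way process hits $\mathcal B$ obeys the same lower bound.

Drive the true and one-way processes with the same noise. Then $x_t\ge\tilde x_t$ because $\Lambda>0$, and hence $y_t\ge\tilde y_t$ because $\Lambda$ is increasing. When the one-way process hits $\mathcal B$, we have $\Lambda(x_t)\Lambda(y_t)\ge\Lambda(-2)/2$. Lemma~\ref{finish} gives the lower bound in Eqn.~(\ref{goal}).

\subsection{The upper bound}

We construct a supersolution for the full generator $\mathcal L$, starting with pointwise bounds on $k$. First,
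\[
\mathcal Qe^{3y/4}\ge\tfrac34\big(b-\tfrac18\big)e^{3y/4}\ge w/20,
\]
so $k\le20$ by optional stopping. Second, on $\{x>0,\ y<0\}$ the function $u=e^{-(x+y)/8}$ satisfies
\[
\mathcal Qu\le\big(\tfrac1{64}-\tfrac b8\big)u\le-w/100,
\]
and $u\ge1$ on the side $x=0$. Stopping at the exit from this region gives $k\le100u$ there.

The function $k$ is $C^2$ on $\{y<0\}$ and solves $\mathcal Qk=-w$. Since the drift is bounded, the interior gradient estimate for elliptic equations \cite[Thm.~9.11]{gt}, applied on balls of radius $1/2$, yields
\begin{equation}\label{grad}
k+|\nabla k|\lesssim e^{-x_+/8-y/8}\qquad(y\le-1).
\end{equation}
We also have $k\gtrsim w$ for $y\le-2$, because the process stays within distance one of its starting point for a unit time with probability bounded below.

Choose a smooth $\chi(y)\in[0,1]$ equal to one for $y\le-2$ and zero for $y\ge-1$, and put $F=\chi Hk$. For $y\le-2$, Eqn.~(\ref{grad}) and $\Lambda(y)\le e^y$ give
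\[
\mathcal LF=-Hw+\Lambda(y)H\big[(\tfrac12+\psi)k+\partial_xk\big]\le-Hw\,\big(1-Ke^{y/8}\big).
\]
Thus, for a sufficiently large constant $K_1\ge2$,
\begin{equation}\label{cases}
\mathcal LF\le-\tfrac12Hw\quad(y\le-K_1),\qquad
\mathcal LF\lesssim H\quad(-K_1\le y\le-1),\qquad
\mathcal LF=0\quad(y\ge-1).
\end{equation}

Define $\Psi(x,y)=F(x,y)+F(y,x)\ge0$, and note that $\mathcal L$ commutes with exchanging the coordinates. Suppose $x\le-K_1$. By Eqn.~(\ref{cases}), the second summand contributes at most $-\frac12H(y,x)w(y,x)$ to $\mathcal L\Psi$. The first contributes a nonpositive amount unless $y\in[-K_1,-1]$. In that strip its contribution is $\lesssim e^{ax}$, whereas $H(y,x)w(y,x)\asymp e^{(b+3/4)x}$. Since $a>b+3/4$, there is a constant $K_2\ge K_1$ such that $\mathcal L\Psi\le0$ for $x\le-K_2$. By symmetry,
\[
\mathcal L\Psi\le0\qquad\text{whenever }\min(x,y)\le-K_2 .
\]

On the boundary ray $\{x\ge-K_2,\ y=-K_2\}$ we have
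\[
\Psi\gtrsim Hw\gtrsim e^{x/2-x_+/8}\varphi(x)\gtrsim1,
\]
and the same holds on the other ray. On $\mathcal C$, a process started outside the quadrant $\{x,y>-K_2\}$ must hit one of these rays. Optional stopping gives
\begin{equation}\label{super}
\PP_{x,y}(\mathcal C)\lesssim\Psi(x,y)\qquad\text{for }\min(x,y)\le-K_2 .
\end{equation}
By Eqn.~(\ref{kbound}),
\[
\Psi(-L_1,-L_2)\lesssim e^{-aL_1-bL_2}L_2^{-3/2}+e^{-aL_2-bL_1}L_1^{-3/2}.
\]
The ratio of the second term to the first is $e^{-(a-b)(L_2-L_1)}(L_2/L_1)^{3/2}$, which is bounded. This proves the upper bound in Eqn.~(\ref{goal}) when $L_2\ge K_2$. For $L_2<K_2$ the bound is trivial. Theorem~\ref{binary} follows.

\subsection{Proof of Corollary~\ref{leader}}

The time $T$ is finite on $\mathcal C$. Write $z=\min(x_T,y_T)$. Eqn.~(\ref{super}), the bound $k\le20$ and the inequality $a>b$ show that, for large $L$,
\begin{equation}\label{cond}
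\PP(\mathcal C\mid\mathcal F_T)\lesssim e^{bz}\qquad\text{on }\{T<\infty\}.
\end{equation}
For $u\in(0,1)$ put $s(u)=\frac12+\sqrt{\frac14+u-u^2}$ and $\Gamma(u)=u+s(u)$. Then $\Gamma(b)=\gamma$ and $\Gamma'(b)=1+(1-2b)/(2\kappa)$.

Fix $s\in[\frac12,s(u))$, so that $s^2-s+u^2-u<0$. Before $T$, both $\Lambda(x)$ and $\Lambda(y)$ are at most $1/L$. For large $L$, the process $e^{sx+uy}$ and its mirror image are therefore supermartingales up to $T$. Using the one in which $s$ multiplies the leading coordinate,
\[
\E[e^{uz};T<\infty]\le2L^se^{-(s+u)L}.
\]
As $s$ can be taken arbitrarily close to $s(u)$, the left side is at most $e^{-\Gamma(u)L+o(L)}$.

Fix $\delta>0$ and a small $\lambda>0$. Combine Eqn.~(\ref{cond}) with this estimate at $u=b+\lambda$ for the upper tail of $z$, and at $u=b-\lambda$ for the lower tail. This gives
\[
\PP\big(\mathcal C,\ |z/L+\Gamma'(b)|\ge\delta\big)\le\exp\big\{-L\,[\gamma+\lambda\delta-O(\lambda^2)]+o(L)\big\}.
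\]
For small enough $\lambda$, this is negligible compared with $\PP(\mathcal C)=e^{-\gamma L+o(L)}$.

\section{The tetrahedral process}\label{appC}

We prove Theorem~\ref{amplify}. Constants here may depend on $\varepsilon$. Assume $p\le1/2$ and set
\[
T=\frac{2\log(1/p)}{1+\varepsilon^2}.
\]
All four vertices have squared norm $1+\varepsilon^2$. Up to a common factor, agent $A$ gives weight $e^{\theta\cdot U_t}$ to a vertex $\theta$ and weight $4pe^{t(1+\varepsilon^2)/2}/(1-p)$ to the origin. The weight of the origin is at most $8$ for $t\le T$, and at least $4$ at $t=T$. The same holds for $B$, with $V_t$ in place of $U_t$.

Define
\[
S(t)=\operatorname{sign}\sin(t/T^{0.8}),\quad I(t)=\int_0^tS(s)\,ds,\quad J(t)=T^{0.7}\sin(t/T^{0.8}),\quad M(t)=\min(t,T^{0.9}),
\]
and consider the target paths
\[
u=(J,I,M),\qquad v=(I,J,-M).
\]
Note that $|I|\le\pi T^{0.8}$ and $|J'|\le T^{-0.1}$. Let $\QQ$ now be the measure on $\mathcal F_T$ under which $Z=(U-u,V-v)$ is a standard Brownian motion in $\mathbb R^6$. Girsanov's theorem gives
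\[
\frac{d\PP}{d\QQ}=\exp\Big(\int_0^T\xi\cdot dZ-\frac12\int_0^T|\xi|^2dt\Big),\qquad\xi=(Y-u',\,X-v').
\]
The process $\xi$ is bounded uniformly in $T$. Hence the event
\[
E=\Big\{\sup_{t\le T}|Z_t|\le T^{0.6},\ \ \Big|\int_0^T\xi\cdot dZ\Big|\le T^{0.6}\Big\}
\]
has $\QQ(E)\to1$, by Doob's and Chebyshev's inequalities.

Call $t\in[0,T]$ \emph{regular} if $t>T^{0.9}$ and $|\sin(t/T^{0.8})|\ge T^{-0.05}$. The remaining times have total length $o(T)$. On $E$, at a regular time and for large $T$, the third coordinate of $U_t$ is at least $T^{0.9}/2$ and the second is $O(T^{0.8})$. The first has sign $S(t)$ and modulus at least $T^{0.65}/2$. The vertex $(S(t),0,\varepsilon)$ thus carries all but $o(1)$ of the posterior of $A$. The same argument applies to $B$. Uniformly on $E$ and over regular times,
\begin{align*}
X_t&=(S(t),0,\varepsilon)+o(1), & v'(t)&=(S(t),0,0)+o(1),\\
Y_t&=(0,S(t),-\varepsilon)+o(1), & u'(t)&=(0,S(t),0)+o(1).
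\end{align*}
So $|\xi|^2=2\varepsilon^2+o(1)$ at regular times, and
\[
\PP(E)\ge e^{-\varepsilon^2T-o(T)} .
\]
On $E$ we also have $|U_T|+|V_T|=O(T^{0.9})$. At time $T$, each agent therefore gives the origin posterior probability at least $e^{-O(T^{0.9})}$. Lemma~\ref{finish} yields
\[
\PP(\mathcal C_0)\ge e^{-\varepsilon^2T-o(T)}=p^{\,2\varepsilon^2/(1+\varepsilon^2)+o(1)},
\]
as claimed.

\end{document}
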